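# The Optimal Privacy–Utility Trade-off of Efficient Nonconvex Federated Learning, and Its Separation from Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for differentially private (DP) federated learning try to gain accuracy by reshaping the noise across rounds. We determine how much any efficient method can gain on smooth nonconvex losses. Consider $(\epsilon,\delta)$-DP algorithms that hold $n$ records and evaluate a $d$-dimensional loss and its gradient polynomially many times. Up to logarithmic factors, the smallest gradient norm they can guarantee is
$$\Big(\frac{\sqrt{d\,\min\{d,\ln(1/\delta)\}}}{n\epsilon}\Big)^{2/3}.$$
This holds in every dimension above a polylogarithmic threshold and for every $0\le\delta\le n^{-2}$, even if the server is trusted and only the final model is released. Exhaustive search attains $\tilde O(d/(n\epsilon))$. Hence, under pure DP, efficiency lowers the exponent from $1$ to exactly $2/3$. Under approximate DP, a polynomial gap appears once $n\epsilon\ge d^{2+\Omega(1)}$. The proof builds a smooth loss that stores the privacy leakage of many training rounds in a few coordinates of the model.

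## I. Introduction

Federated learning (FL) fits one model to records held by many users, and DP limits what the model reveals about any record. Each round of training spends some privacy, so the amount and timing of the noise matter. Yuan *et al.* [1] let the noise variance follow a geometric series and optimized the number of aggregations. Their analysis assumes convexity and the Polyak–Łojasiewicz condition, while their experiments include neural networks. Behind such designs lies a general question: what is the best balance of privacy and utility that a feasible training method can reach on nonconvex losses?

For these losses, utility is measured by the gradient norm. Up to logarithms, noisy gradient descent attains $(\sqrt d/(n\epsilon))^{1/2}$ [2]. In [3] and [4], variance reduction raised the exponent to $2/3$, and in [5] the approach was extended to FL without a trusted server. This rate remains the benchmark in recent work [6]. The lower bound in [3] is $\sqrt d/(n\epsilon)$, and it already holds for convex losses.

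There were two reasons to hope for a better efficient method. First, these algorithms protect every iterate, although only the last one must be released. For convex losses, hiding the iterates can stop the privacy loss from growing [7]. In [8], this was shown to fail for noisy stochastic gradient descent on a nonconvex loss, but that result concerns one algorithm. Second, better rates exist if time is unlimited. The exponential mechanism [9] attains $\tilde O(d/(n\epsilon))$, and in [10] an exponential-time warm start improved the $2/3$ rate under further assumptions.

This paper shows that neither route improves the rate of efficient algorithms by more than logarithmic factors. The contributions are as follows.

- We prove a lower bound for every algorithm that makes a bounded number of loss and gradient evaluations. It allows any noise schedule, any local computation, and non-private intermediate models.
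- The bound is tight up to logarithms in $n$, $d$, $\epsilon$ and $\ln(1/\delta)$ simultaneously. It covers pure DP and dimensions as small as polylogarithmic.
- It separates efficient from inefficient private optimization. In the regimes above, exhaustive search is polynomially more accurate than every polynomial-query algorithm. Without privacy, gradient descent solves the same problem efficiently.

The lower bound uses no complexity assumption, but it treats the loss as a black box. We do not determine the optimal rate under approximate DP when evaluations are unlimited.

The proof draws on several earlier ideas. Hiding a chain behind random directions is standard in oracle lower bounds [11]. A loss that records privacy leakage in the iterate appears in [8]. Our keys enforce the marking assumption of fingerprinting codes [12], [13], in the spirit of hardness from traitor tracing [14]. The relation between fixed points and stationary points is studied in [15]. We use the query hardness of Brouwer fixed points [16], [17] as a cited result. What we add is a way to compress the chain into polylogarithmic dimension, and a multiscale tracing argument that survives this compression under pure DP.

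Section II gives the model and Section III states the results. Section IV constructs the hard loss, and Section V concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $x_+=\max\{x,0\}$. Table I lists the main symbols.

**Table I. Summary of notation**

| Symbol | Meaning |
|---|---|
| $n$, $d$ | Number of records, model dimension |
| $\alpha$, $\Delta$ | Target gradient norm, initial loss gap |
| $Q$ | Number of loss and gradient evaluations |
| $d_\delta$ | $\min\{d,\ln(1/\delta)\}$, with $d_0=d$ |
| $m$, $K$ | Number of blocks, number of steps in a block |
| $s$ | A parameter of order $\log(Qnd/\alpha)$ |
| poly | A factor $s^{O(1)}$ with an absolute exponent |

## II. System Model

### A. Federated Learning

The users together hold a dataset $\mathcal D=(x_1,\dots,x_n)$. The global loss is
$$F(\omega)=\frac1n\sum_{i=1}^n f(\omega;x_i),\qquad \omega\in\mathbb R^d .$$
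A loss $f$, on any record space, is *admissible* if every $f(\cdot;x)$ is $1$-Lipschitz with a $1$-Lipschitz gradient. Fix $\Delta\in(0,1]$. An algorithm is *$\alpha$-accurate* if its output satisfies $\mathbb E\|\nabla F(\hat\omega)\|\le\alpha$ whenever $f$ is admissible and $F(0)-\inf F\le\Delta$.

A *query* returns $f(\omega;x)$ and $\nabla_\omega f(\omega;x)$ for a chosen model $\omega$ and a chosen record $x$, which need not belong to $\mathcal D$. A *$Q$-query algorithm* reads all the records, makes at most $Q$ adaptive queries, and is otherwise unrestricted. This covers federated averaging with any clipping, sampling and noise schedule, including the method of [1].

### B. Threat Model

The adversary knows the loss, has unlimited computing power, and sees only $\hat\omega$. The server and the users are trusted. A lower bound here also applies to protocols that must hide records from the server.

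## III. The Optimal Trade-off Between Privacy and Utility

### A. Definition of DP

**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal E]+\delta$$
for every admissible loss, every event $\mathcal E$, and all $\mathcal D,\mathcal D'$ that differ in one record. Pure DP is the case $\delta=0$. Throughout, $0<\epsilon\le1$.

### B. Perturbation with Two Noise Amplitudes

The upper bounds combine known techniques, and we include them to establish tightness. Algorithm 1 is a full-batch variant of the methods in [3], [4]. Its last step is the conversion from approximate to pure DP studied in [18]. Let $\mathcal G=(\alpha/\sqrt d)\,\mathbb Z^d\cap[-3/\alpha,3/\alpha]^d$.

**Algorithm 1.** Set $\omega_0=0$ and $T=\lceil\Delta/\alpha^2\rceil$. For $t=0,\dots,T-1$:

1. If $\lceil1/\alpha\rceil$ divides $t$, set $v_t=\nabla F(\omega_t)+\mathcal N(0,\alpha^2I/d)$.
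2. Otherwise, set $v_t=v_{t-1}+\nabla F(\omega_t)-\nabla F(\omega_{t-1})+\mathcal N(0,\alpha^3I/d)$.
3. Set $\omega_{t+1}=\omega_t-\alpha v_t/\|v_t\|$.

With probability $\alpha$, output a uniform point of $\mathcal G$. Otherwise, output a uniformly chosen $\omega_t$, $t<T$, rounded to $\mathcal G$.

**Theorem 1.** Let $\alpha\le\Delta$ and $0\le\delta\le1/4$. There is an absolute constant $C$ with the following properties.

(a) Algorithm 1 is $6\alpha$-accurate and makes at most $2n/\alpha^2$ queries. It is $(\epsilon,\delta)$-DP if
$$n\ge \frac{C\sqrt{\Delta\, d\,\min\{\ln(1/\delta),\ d\ln(2d/(\alpha\epsilon))\}}}{\epsilon\,\alpha^{3/2}} .$$

(b) The exponential mechanism on $\mathcal G$ is $(\epsilon,0)$-DP and makes $n|\mathcal G|$ queries. It is $3\alpha$-accurate if $n\ge Cd\ln(2d/\alpha)/(\epsilon\alpha)$.

*Proof:* See Appendix A.

### C. Lower Bound

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $\mathcal L=\log_2(4Qnd/\alpha)$. Suppose that $\min\{n,d,\Delta/\alpha\}\ge\mathcal L^C$ and $0\le\delta\le n^{-2}$. If a $Q$-query algorithm is $(\epsilon,\delta)$-DP and $\alpha$-accurate, then
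$$n\ \ge\ \frac{1}{\mathcal L^{C}}\cdot\frac{\sqrt{\Delta\, d\, d_\delta}}{\epsilon\,\alpha^{3/2}} .$$

*Proof:* See Appendix E, which uses Section IV.

**Remark 1.** For polynomial $Q$, Theorem 2 matches Theorem 1(a) up to logarithms. Table II compares the sample sizes for $\Delta=1$. Some condition of the form $d\ge\mathrm{polylog}\,Q$ is necessary, because in smaller dimensions the algorithm can afford Theorem 1(b).

**Table II. Sample sizes, up to logarithmic factors**

| | Polynomial $Q$ (necessary and sufficient) | Exhaustive search (sufficient) |
|---|---|---|
| $\delta=0$ | $d/(\epsilon\alpha^{3/2})$ | $d/(\epsilon\alpha)$ |
| $\delta=n^{-2}$ | $\sqrt d/(\epsilon\alpha^{3/2})$ | $d/(\epsilon\alpha)$ |

**Remark 2.** For $G$-Lipschitz, $L$-smooth losses with $L\Delta\le G^2$, rescaling gives the optimal sample size $\tilde\Theta\big(\sqrt{GL\Delta\,d\,d_\delta}/(\epsilon\alpha^{3/2})\big)$.

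**Corollary 1.** Let $\Delta=1$. An $\alpha$-accurate pure DP algorithm with $n\le d/(\epsilon\alpha^{5/4})$ must have $\mathcal L\ge\min\{n,d,\alpha^{-1/4}\}^{1/C}$.

*Proof:* Either the size hypothesis of Theorem 2 fails, or its conclusion gives $\mathcal L^C\ge\alpha^{-1/4}$. ∎

For example, if $d$ and $1/\alpha$ are powers of $n$, closing even half of the gap in the exponent takes $\exp(n^{\Omega(1)})$ queries.

## IV. Construction and Analysis of the Hard Loss

The model is split into blocks. In one block, the way downhill is to carry a token through $K$ steps. Each step is opened by either of two secret keys, and a record holds one of the two. The token keeps a running correlation between the choices made and a secret vector. Queries cannot read this counter, but the adversary can.

Since the loss is continuous, the token may follow both keys and become a mixture. The support of the mixture must be reduced repeatedly, or the dimension would grow with $K$. A continuous reduction would retract a simplex onto its boundary, which is impossible. We use a reduction that fails only at approximate Brouwer fixed points, which the algorithm cannot find.

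### A. Definitions and Cited Result

We use the following theorem of Babichenko [17], which builds on [16], in its distributional form.

**Fact 1.** There are absolute constants $L_0,\eta_0,c_0>0$ such that, for every large $r$, some distribution on maps $\Psi:[0,1]^r\to[0,1]^r$ has the following properties. Every map is $L_0$-Lipschitz in $\|\cdot\|_\infty$. An algorithm that makes at most $2^{c_0r}$ evaluations finds $w$ with $\|\Psi(w)-w\|_\infty\le\eta_0$ with probability at most $2^{-c_0r}$.

Let $s$ be a large integer and $1\le K\le2^{s/10}$. Set
$$\theta=\frac1{128s},\qquad b=\frac{20s}{\theta^2},\qquad\theta'=\frac1{64(b+1)},\qquad b'=\frac{20s}{\theta'^4}.$$
Let $S(x)=3x^2-2x^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Then $0\le S'\le\min\{3/2,\,6\sqrt S\}$.

**Labels.** A *probe* is a vector $\zeta\in(2^{-s}\mathbb Z\cap[-s,s])^K$. The root label $o$ has depth $0$ and counter $0$. Every other label consists of a depth $j\in\{1,\dots,K\}$, a counter in $2^{-s}\mathbb Z\cap[-js,js]$, and a salt in $\{0,1\}^s$. There are at most $2^{3s}$ labels.

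**Tables.** Draw the following independently:

- a uniform unit *codeword* $a_u\in\mathbb R^b$ for each label $u\ne o$;
- uniform unit *keys* $\kappa_{j,+},\kappa_{j,-}\in\mathbb R^{b'}$ for $1\le j\le K$;
- a uniform salt $\varsigma(u,\sigma)$ for each label $u$ and sign $\sigma$;
- a map $\Psi_r$ on $[0,1]^{r-1}$ from Fact 1, for $s<r\le3s+2$.

If $u$ has depth $j-1<K$ and counter $c$, its *successors* are
$$u^\sigma=(j,\ c+\sigma\zeta_j,\ \varsigma(u,\sigma)),\qquad\sigma=\pm1 .$$
The tables are *incoherent* if inner products between distinct codewords have absolute value at most $\theta$, and those between distinct keys at most $\theta'^2$. We order labels by depth, and within a depth lexicographically by codeword.

**Mixtures.** Let $\mathcal P_r$ be the set of probability vectors on labels whose support has at most $r$ labels other than $o$. The *level* $\ell(p)$ is the largest $j$ such that $p$ gives mass at least $1/2$ to depths $\ge j$. We use five operations.

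1. $\operatorname{Enc}p=\sum_{u\ne o}p_ua_u$.

2. For $v\in\mathbb R^b$, put $\bar v=v/\max\{1,\|v\|\}$ and $\beta_u=(\langle\bar v,a_u\rangle-\theta)_+$. Let $q_u=(\beta_u-\beta^*)_+$, where $\beta^*$ is the $(r+1)$-st largest $\beta_u$. Define
$$\operatorname{Dec}_rv=\frac{q}{\max\{1,\|q\|_1\}}+(1-\|q\|_1)_+\mathbf 1_o\ \in\mathcal P_r .$$

3. $\operatorname{Top}p$ is the highest quarter of the mass, rescaled:
$$(\operatorname{Top}p)_u=4\min\Big\{p_u,\ \Big(\tfrac14-\sum_{u'>u}p_{u'}\Big)_+\Big\}.$$

4. For $y\in\mathbb R^{b'}$, put $e_{j,\sigma}=S(\langle y,\kappa_{j,\sigma}\rangle/\theta'-1)$. The Markov kernel $\operatorname{Adv}_y$ sends a label $u$ of depth $j-1<K$ to $u^+$ with probability $e_{j,+}$, and to $u^-$ with probability $(1-e_{j,+})e_{j,-}$. All remaining mass stays in place.

5. Suppose that $p$ is supported on exactly $r$ labels, none of them $o$, with weights $p_1,\dots,p_r$ in order. For $i<r$, put
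$$w_i=\min\{1,(2rp_i-1)_+\},\qquad\hat p_i=\frac{1+\Psi_r(w)_i}{2r},$$
and let $\hat p_r=1-\sum_{i<r}\hat p_i$. Call $p$ *singular* if $\|\Psi_r(w)-w\|_\infty\le\eta_0$. If $p$ is not singular, define
$$\operatorname{Thin}_rp=\frac{p-\mu\hat p}{1-\mu},\qquad\mu=\min_i\frac{p_i}{\hat p_i}.$$
In all other cases, $\operatorname{Thin}_rp=p$.

**Lemma 1.** Let $r\le4s$, and measure mixtures in $\|\cdot\|_1$.

(a) $\operatorname{Dec}_r$ is $12r$-Lipschitz. For incoherent tables and $p\in\mathcal P_r$, we have $\|\operatorname{Dec}_r\operatorname{Enc}p-p\|_1\le1/8$.

(b) $\operatorname{Top}$ is $8$-Lipschitz. If $\|p-p'\|_1\le1/4$, then $\operatorname{Top}p'$ is supported on depths $\ge\ell(p)$.

(c) On nonsingular $p\in\mathcal P_r$ with $p_o=0$, the map $\operatorname{Thin}_r$ is poly-Lipschitz, takes values in $\mathcal P_{r-1}$, and does not enlarge the support.

**Lemma 2.** For $h=1/\mathrm{poly}$, there is a partition of unity $(\pi_v)$ on $\mathbb R^b$, indexed by points $v$, with these properties. Each $\pi_v$ vanishes outside the ball of radius $h$ around $v$. Its gradient is bounded by poly and is poly-Lipschitz. At each point, at most $b+1$ of the $\pi_v$ are nonzero.

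*Proofs:* See Appendix B.

We call $v$ an *anchor* of $z$ if $\pi_v(z)>0$. If $v$ is not an anchor, then $\nabla\pi_v(z)=0$ as well.

### B. The Loss of One Block

Let $P=2s+4$. A block has a clock $t\in\mathbb R$, a key register $z_1=y\in\mathbb R^{b'}$, and registers $z_2,\dots,z_P\in\mathbb R^b$. Its dimension is poly. For $k\ge2$, put
$$r_k=3s+4-k,\qquad p_{k,v}=\operatorname{Dec}_{r_k}v .$$
Thus $r_2=3s+2$ and $r_P=s$.

A record is either *blank* or *active*. For each block, an active record holds unit vectors $x^1,\dots,x^K\in\mathbb R^{b'}$. A *keyed dataset* has exactly $n_1$ active records, and each of them has $x^j\in\{\kappa_{j,+},\kappa_{j,-}\}$ for all $j$. Given the tables, it is described by an array of signs.

For $1\le j\le K$, define
$$\nu_j=\sum_{v:\ \ell(p_{P,v})=j-1}\pi_v(z_P),\qquad\phi_j(y)=1-\prod_{\sigma=\pm}\Big(1-S\big(\langle y,\kappa_{j,\sigma}\rangle/\theta'-2\big)\Big),$$
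and let $\chi=\sum_j\nu_j\phi_j(y)$. The *targets* are
$$
\begin{aligned}
g_1&=\textstyle\sum_j\nu_jx^j,\\
g_2&=\textstyle\sum_v\pi_v(z_P)\operatorname{Enc}\operatorname{Adv}_y\operatorname{Top}p_{P,v},\\
g_k&=\textstyle\sum_v\pi_v(z_{k-1})\operatorname{Enc}\operatorname{Thin}_{r_{k-1}}\operatorname{Top}p_{k-1,v}\qquad(k\ge3).
\end{aligned}\tag{1}
$$
The *heights* are
$$H_k=\sum_v\pi_v(z_k)\,\ell(p_{k,v})\quad(k\ge2),\qquad H_0=H_P,\qquad H_1=H_P+\chi .$$
We have $\|g_k\|\le1$ and $0\le H_k\le K$. Neither $g_k$ nor $H_{k-1}$ depends on $z_k$.

During *stage* $k$, the clock is $t=k-1+\tau$ with $\tau\in[0,1]$. A spring first pulls $z_k$ to $g_k$. The height then changes from $H_{k-1}$ to $H_k$, and the spring is released. Put
$$A=S(3\tau)-S(3\tau-2),\qquad B=S(3\tau-1),$$
$$\lambda_1=2^A-1,\qquad\lambda_k=\Lambda^A-1\quad(k\ge2),$$
$$R(t)=-\tfrac12\big(2^{S(3t)}-1\big)+\tfrac34S(3t-1)-\frac t{4P}.$$
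In stage $k$, define
$$\Phi^0=\tfrac12\iota_k\lambda_k\|z_k-g_k\|^2-(1-B)H_{k-1}-BH_k+R(t).\tag{2}$$
Here $\iota_k=1$ for $k\ge2$, while $\iota_1$ is $n/n_1$ for an active record and $0$ for a blank one. Values and gradients agree at the boundaries between stages, and also at $t=0$ and $t=P$. We extend $\Phi^0$ periodically in $t$. The block loss is
$$\Phi=\Phi^0\prod_{k=1}^PS(7-\|z_k\|)+\Lambda'\sum_{k=1}^P\int_0^{\|z_k\|}S(r-5)\,dr .\tag{3}$$
A bar denotes the average over a keyed dataset, except that $\bar g_1$ is the average over its active records.

We choose the parameters in this order. First, $h=1/\mathrm{poly}$ is small enough for Appendix C. Next, $\Lambda=K\cdot\mathrm{poly}$ satisfies $(\Lambda-1)h\ge1+\|\nabla H_k\|$ everywhere. Last, $\Lambda'=K\cdot\mathrm{poly}$ exceeds by $1$ a bound on the gradient norm of the averaged first term in (3). None of these choices depends on the tables or the probe.

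**Lemma 3.** There is $\Gamma=\mathrm{poly}$, with $\Gamma\ge2$, such that for every record the norm and the Lipschitz constant of $\nabla\Phi$ are at most $\Gamma\max\{K,n/n_1\}$. Moreover, $\bar\Phi(0)-\inf\bar\Phi\le K+1$.

*Proof:* See Appendix B.

### C. Stationarity Analysis

A point of a block is *regular* if no mixture passed to $\operatorname{Thin}$ in (1), at its anchors, is singular. It is *finished* if $p_{P,v}$ gives positive mass to a label of depth $K$ for some anchor $v$ of $z_P$. Its *reading* $Z$ is then the counter of the largest such label, divided by $\sqrt K$. An unfinished point has $Z=0$.

**Lemma 4.** There is $\eta=1/\mathrm{poly}$ such that, for incoherent tables and a keyed dataset, every regular point with $\|\nabla\bar\Phi\|\le\eta$ is finished.

*Proof:* See Appendix C.

### D. What the Queries Reveal

Let $m$ be the number of blocks that fit in $\mathbb R^d$, and ignore the remaining coordinates. Give block $l$ independent tables and its own probe $\zeta_l$. For $M\ge\max\{K,n/n_1\}$, define
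$$f(\omega;x)=\frac1{\Gamma Mm}\sum_{l=1}^m\Phi_l\big(\sqrt m\,\omega^{(l)};x\big).\tag{4}$$
By Lemma 3, $f$ is admissible. Let $Z_l$ be the reading of the output point $\sqrt m\,\hat\omega^{(l)}$.

From now on, $K\le1/\alpha$ and $s=\lceil C_0\mathcal L\rceil$ for a large absolute constant $C_0$. A quantity is *negligible* if it is at most $2^{-\Omega(s)}$ times a fixed polynomial in $s,Q,n,d,K$. We take $C_0$ large enough that every negligible quantity below is less than $1/100$.

**Lemma 5.** Fix the probes and the signs of a keyed dataset. Run a $Q$-query algorithm with random tables. Jointly with the run, one can define an array $\sigma\in\{-1,0,1\}^{m\times K}$ with the following properties.

(a) Its law does not depend on the probes.

(b) Each row is either zero or has no zero entry. Every nonzero $\sigma_{lj}$ is a sign that some active record has at position $(l,j)$.

(c) Except with negligible probability, all tables are incoherent, all output blocks are regular, the nonzero rows are exactly the finished blocks, and $Z_l=K^{-1/2}\sum_j\sigma_{lj}\zeta_{lj}$ for all $l$.

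Pure DP involves probabilities far smaller than the error in Lemma 5. The next lemma controls them.

**Lemma 6.** Suppose that the $\zeta_{lj}$ are independent, identically distributed, symmetric, and independent of the signs and tables. Let $\psi:\mathbb R\to[0,2^{s/4}]$ and
$$\psi_0\ge\max\Big\{1,\ \psi(0),\ \mathbb E\,\psi\Big(K^{-1/2}\sum_j\zeta_{1j}\Big)\Big\}.$$
Then every $Q$-query algorithm satisfies $\mathbb E\prod_l\psi(Z_l)\le e\,\psi_0^m$.

*Proofs:* See Appendix D.

## V. Conclusion

We have determined, up to logarithms, the privacy–utility trade-off of polynomial-query training on smooth nonconvex losses, from pure to approximate DP. Two noise amplitudes attain it, and neither a different schedule nor hiding the iterates improves its order. Exhaustive search does improve it, so part of the cost of privacy is computational. Polynomial gains for efficient methods must therefore use structure of the loss or the data beyond smoothness. The optimal rate under approximate DP with unlimited queries remains open.

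## Appendix A: Proof of Theorem 1

The error $v_t-\nabla F(\omega_t)$ is the sum of the noises since the last use of step 1, so its mean square is at most $2\alpha^2$. Smoothness gives
$$F(\omega_{t+1})\le F(\omega_t)-\alpha\|\nabla F(\omega_t)\|+2\alpha\|v_t-\nabla F(\omega_t)\|+\alpha^2/2 .$$
After summing, the average of $\mathbb E\|\nabla F(\omega_t)\|$ is at most $(3/2+2\sqrt2)\alpha$. The iterates have norm at most $2/\alpha$, so rounding adds at most $\alpha/2$. The uniform output adds at most $\alpha$. The total is below $6\alpha$.

Step 1 has sensitivity $2/n$ and is used at most $3\Delta/\alpha$ times. Step 2 has sensitivity $2\alpha/n$ and is used at most $2\Delta/\alpha^2$ times. By Gaussian composition [19], the iterates are $(\rho+2\sqrt{\rho\ln(1/\delta')},\,\delta')$-DP for every $\delta'>0$, where $\rho=10\Delta d/(n^2\alpha^3)$.

Taking $\delta'=\delta$ handles the first term of the minimum. For the second, take $\delta'=\epsilon\alpha/|\mathcal G|$ and note that $|\mathcal G|\le(7\sqrt d/\alpha^2)^d$. Let $p$ and $p'$ be the probabilities of a grid point on adjacent datasets, before mixing with the uniform output. Then
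$$(1-\alpha)p+\frac{\alpha}{|\mathcal G|}\le(1-\alpha)e^\epsilon p'+\frac{(1+\epsilon)\alpha}{|\mathcal G|}\le e^\epsilon\Big((1-\alpha)p'+\frac{\alpha}{|\mathcal G|}\Big),$$
so the output is $(\epsilon,0)$-DP.

For (b), the run without noise shows that some grid point has gradient norm at most $2\alpha$. Sample $\omega\in\mathcal G$ with probability proportional to $\exp(-\epsilon n\|\nabla F(\omega)\|/4)$. This is $(\epsilon,0)$-DP [9], and the expected gradient norm is at most $2\alpha+4\ln|\mathcal G|/(n\epsilon)$. ∎

## Appendix B: Proofs of Lemmas 1–3

*Lemma 1(a).* Each $q_u$ is $2$-Lipschitz in $v$, and two vectors $q$ together have at most $2r$ nonzero coordinates. The normalization and the added root mass together form a $3$-Lipschitz map in $\|\cdot\|_1$. This gives the constant $12r$.

For $v=\operatorname{Enc}p$, incoherence gives $p_u-2\theta\le\beta_u\le p_u$. Hence $\beta^*=0$, and the decoding error is at most $4r\theta\le1/8$.

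*Lemma 1(b).* Consider the formula for $\operatorname{Top}$ without the factor $4$, on nonnegative vectors. Raising one input coordinate by $x$ raises that output coordinate by at most $x$. It lowers the others by at most $x$ in total. This gives the Lipschitz bound. For the second claim, $p'$ has mass at least $1/4$ on depths $\ge\ell(p)$.

*Lemma 1(c).* Let $p$ have $r$ labels. All $\hat p_i\ge1/(2r)$. The vector $p-\mu\hat p$ is nonnegative, has a zero coordinate, and has mass $1-\mu$. Hence $\|p-\hat p\|_\infty\le1-\mu$. Applying the formula for $w$ to $\hat p$ returns $\Psi_r(w)$, so
$$\eta_0<\|w-\Psi_r(w)\|_\infty\le2r\|p-\hat p\|_\infty\le2r(1-\mu).$$
Thus $\operatorname{Thin}_rp$ is well defined and lies in $\mathcal P_{r-1}$. All its denominators are at least $1/\mathrm{poly}$, which proves the Lipschitz bound for two mixtures with the same $r$ labels.

Now take any other pair $p,p'$. If $p$ has $r$ labels, one of them is missing from $p'$, so $\mu\le2r\|p-p'\|_1$. Therefore
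$$\|\operatorname{Thin}_rp-p\|_1\le2\mu\le4r\|p-p'\|_1 .$$
If $p$ has fewer labels, it does not move. The same holds for $p'$, and the triangle inequality finishes the proof. ∎

*Lemma 2.* Take $b+1$ grids of cubes of side $a=h/\sqrt b$, shifted by $ia/(b+1)$ in every coordinate for $i=0,\dots,b$. Each coordinate of a point is closer than $a/(2(b+1))$ to a wall of at most one grid. So in some grid, the point is at least that far from every wall.

To each cube assign the product, over its faces, of $S(4(b+1)D/a-1)$, where $D$ is the signed inward distance to the face. The sum of these functions lies in $[1,b+1]$. Divide by the sum, and index each function by the center of its cube. The derivative bounds follow from the product rule. ∎

*Lemma 3.* The first term of (3) vanishes unless all $\|z_k\|\le7$. In that region, Lemma 2 bounds the first derivatives of $g_k$, and their Lipschitz constants, by poly. The corresponding bounds for $H_k$ are $K\cdot\mathrm{poly}$. Since $\ln\Lambda\le s$, the same is true of $\lambda_k$ for $k\ge2$. The factor $n/n_1$ multiplies only the spring of stage 1, whose bounds are poly. The product rule proves the first claim.

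For the second claim, $\bar\Phi(0)=-H_P(0)\le0$ and $\bar\Phi\ge-K-1$. ∎

## Appendix C: Proof of Lemma 4

We first prove that, at a regular point,
$$k\ge2\ \text{ and }\ \|z_k-g_k\|\le h\quad\Longrightarrow\quad H_k\ge H_{k-1}.\tag{5}$$

The source register of $g_k$ is $z_P$ if $k=2$, and $z_{k-1}$ otherwise. Let $J$ be the largest level among the mixtures decoded at its anchors. These anchors are within $2h$ of each other. By Lemma 1(a) and (b), for small $h$, each of the mixtures is supported on depths $\ge J$ after applying $\operatorname{Top}$.

If $k\ge3$, put $J'=J$, so that $H_{k-1}\le J'$. The claim is trivial when $J=0$. Otherwise the mixtures have no root mass, and Lemma 1(c) applies.

If $k=2$, put $J'=J+1$ when $J<K$ and $\phi_{J+1}(y)>0$, and put $J'=J$ otherwise. Then $H_1\le J'$. If $\phi_{J+1}(y)>0$, some $e_{J+1,\sigma}$ equals $1$, so $\operatorname{Adv}_y$ moves all the mass at depth $J$. Also, $\operatorname{Adv}_y$ does not increase distances and maps $\mathcal P_s$ into $\mathcal P_{3s+2}$.

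In both cases, the mixtures encoded in $g_k$ lie in $\mathcal P_{r_k}$, are supported on depths $\ge J'$, and are within $h\cdot\mathrm{poly}$ of each other. Fix one of them, $q$. Every anchor of $z_k$ is within $h\cdot\mathrm{poly}$ of $\operatorname{Enc}q$. These poly factors do not depend on $h$. For small $h$, Lemma 1(a) shows that each such anchor decodes to within $1/4$ of $q$, and so has level at least $J'$. This proves (5).

Now suppose that a regular, unfinished point has $\|\nabla\bar\Phi\|\le\eta$. By the choice of $\Lambda'$, all $\|z_k\|<6$. Let $k$ be the current stage, and let $\rho=z_k-\bar g_k$, so that $\|\rho\|\le7$. Then
$$\nabla_{z_k}\bar\Phi=\lambda_k\rho-B\,\nabla_{z_k}H_k+\varrho z_k,\tag{6}$$
$$\partial_t\bar\Phi=\tfrac12\lambda_k'\big(\|\rho\|^2+V\big)-B'(H_k-H_{k-1})+R'(t).\tag{7}$$
Here $V=0$ for $k\ge2$. For $k=1$, $V\in[0,1]$ is the variance of $g_1$ over the active records. The coefficient $\varrho\ge0$ vanishes unless $\|z_k\|>5$, so $\langle\varrho z_k,\rho\rangle\ge0$. Pairing (6) with $\rho$ gives
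$$\lambda_k\|\rho\|\le\eta+B\|\nabla_{z_k}H_k\|.\tag{8}$$
We show that $\partial_t\bar\Phi\le-1/(8P)$ in every case. For $\eta<1/(8P)$, this is a contradiction.

*Case 1: $\tau\le1/3$.* Here $B=B'=0$, so $\lambda_k\|\rho\|\le\eta$. From $A'\le18\sqrt A$ and $\ln\Lambda\le s$, we get
$$0\le\lambda_k'\le18\big(\sqrt{s\lambda_k}+s\lambda_k\big).$$
For $k=1$, the term $-\lambda_1'/2$ in $R'$ offsets the term containing $V$. Hence
$$\partial_t\bar\Phi\le9\big(7^{3/2}\sqrt{s\eta}+7s\eta\big)-\frac1{4P}\le-\frac1{8P}$$
for a suitable $\eta=1/\mathrm{poly}$.

*Case 2: $\tau\ge2/3$.* Here $\lambda_k'\le0$, $B'=0$ and $R'=-1/(4P)$.

*Case 3: $1/3<\tau<2/3$ and $k\ge2$.* Here $\lambda_k=\Lambda-1$ is constant, and (8) gives $\|\rho\|\le h$. By (5) and (7), $\partial_t\bar\Phi\le-1/(4P)$.

*Case 4: $1/3<\tau<2/3$ and $k=1$.* Here $\lambda_1=1$ and
$$\partial_t\bar\Phi=-B'(\chi-3/4)-1/(4P).$$
It suffices to prove $\chi\ge3/4$. Since the point is unfinished, $\sum_j\nu_j=1$. We have
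$$\nabla_y\chi=\sum_{j,\sigma}c_{j,\sigma}\kappa_{j,\sigma},\qquad0\le c_{j,\sigma}\le\frac{3\nu_j}{2\theta'},$$
and $c_{j,\sigma}=0$ unless $2\theta'<\langle y,\kappa_{j,\sigma}\rangle<3\theta'$. Thus $\langle y,\nabla_y\chi\rangle\le9$. Pairing (6) with $y$ gives $\|y\|^2-\|y\|-9\le\eta\|y\|$. So $\|y\|<5$ and $\varrho=0$.

Let $\kappa$ be a key that at least half of the active records hold at position $j$. Pair (6) with $\kappa$. By incoherence and $c_{j,\sigma}\ge0$, for $\eta\le\theta'$,
$$\langle y,\kappa\rangle\ge\frac{\nu_j}2-\theta'^2\Big(1+\frac3{\theta'}\Big)-\eta\ge\frac{\nu_j}2-5\theta' .$$
So $\phi_j(y)=1$ whenever $\nu_j\ge16\theta'$. At most $b+1$ of the $\nu_j$ are nonzero, and therefore $\chi\ge1-16\theta'(b+1)=3/4$. ∎

## Appendix D: Proofs of Lemmas 5 and 6

Treat the output as query number $Q+1$. Call a key *known* if it occurs in the dataset.

**A simulator for one block.** The simulator keeps a binary tree, initially just the root. Every other node has a vector and is identified by its string of signs. At a query, the simulator does the following.

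1. It decodes at the anchors of $z_2,\dots,z_P$, using only the nodes of the tree as labels and their vectors as codewords.
2. For each node of depth $j-1<K$ decoded at an anchor of $z_P$, it adds any missing child whose key $\kappa_{j,\sigma}$ is known.
3. It evaluates (1)–(3) and the gradient. Every $S$-term that involves an unknown key is set to zero.

A new child is assigned the true successor of its parent's label, and receives that label's codeword. If the label is already in the tree, a *collision* occurs. From then on, this node and all new nodes receive fresh independent uniform unit vectors.

In either case, each new vector is uniform and independent of the past and of the probe. Formulas (1)–(3) use depths and codewords, but never the values of counters or salts. So the law of the simulator's answers does not depend on the probe.

Say that the block is *exposed* at a query if there was no earlier collision and one of the following occurs:

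- a label outside the tree has $\langle\bar v,a_u\rangle>\theta$ at an anchor $v$;
- $\|y\|\le7$ and an unknown key has inner product greater than $\theta'$ with $y$;
- a collision occurs.

Before the first exposure, the simulated values and gradients equal the true ones.

While a block is simulated, its unread codewords, keys and salts are uniform, given everything read so far, all probes, and the other blocks. A uniform unit vector in $\mathbb R^b$ has inner product above $\theta$ with a fixed unit vector with probability at most $e^{-b\theta^2/2}=e^{-10s}$. The same bound holds for the event concerning a key. Each query adds at most poly nodes. So the conditional probability of exposure at a given query is at most
$$P(b+1)2^{3s}e^{-10s}+2Ke^{-10s}+(Q+1)2^{-s}\,\mathrm{poly}\le2^{-s/2}.\tag{9}$$

*Proof of Lemma 5.* Simulate all blocks. Let row $l$ of $\sigma$ be the string of the node that determines the reading of block $l$, or zero if there is none. Then (a) and (b) hold by construction.

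By (9), the simulated and true runs agree except with negligible probability. The counter of a node is then $\sum_j\sigma_{lj}\zeta_{lj}$. The simulated run evaluates each $\Psi_r$ at most $(Q+1)(b+1)$ times, so by Fact 1 it meets a singular mixture with negligible probability. Finally, the same tail bound and a union bound over pairs show that incoherence fails with negligible probability. ∎

*Proof of Lemma 6.* Run the simulators alongside the true run. The *schedule* of the run is the set $E$ of blocks that are ever exposed, together with their first exposure times.

Fix a schedule, and consider a hybrid run. Blocks outside $E$ are simulated throughout. Each block in $E$ is simulated before its scheduled time and answered truthfully from then on. When the true run has this schedule, the two runs coincide.

Apply (9) in order of time. In the hybrid run, all the scheduled exposures occur with probability at most $2^{-s|E|/2}$. This event and the strings chosen in the blocks outside $E$ are jointly independent of the probes of those blocks. By symmetry of the probes, each block outside $E$ contributes a factor of at most $\psi_0$ in conditional expectation. Each block in $E$ contributes at most $2^{s/4}$. Summing over schedules,
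$$\mathbb E\prod_l\psi(Z_l)\le\big(\psi_0+(Q+1)2^{-s/4}\big)^m\le(\psi_0+1/m)^m\le e\,\psi_0^m .\qquad∎$$

## Appendix E: Proof of Theorem 2

A factor $\sqrt{\ln(1/\delta)}$ is usually obtained by duplicating records [20]. That does not suffice here. A block has few coordinates, so it carries little evidence even if the algorithm copies one record completely. We instead correlate the records at every dyadic scale. Copying one group then implicates many of its subgroups.

**Step 1: The instance.** Set
$$M=\frac{\eta}{4\Gamma\alpha},\qquad K=\lfloor\Delta M\rfloor,\qquad\gamma=\min\Big\{m,\ \tfrac12\ln\tfrac1\delta\Big\}.$$
If $C$ is large, the hypotheses make $n$, $m$ and $K$ exceed any prescribed power of $s$. In particular, $\gamma\ge1$.

Let $n_1$ be the smallest power of two that is at least $\max\{2,n/M\}$. Let $n_0$ be the largest power of two that is at most $\min\{\gamma/\epsilon,\,n_1/2\}$. Then $n_1\le n$, and
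$$\frac{n_1}{n_0}\le2+\frac{2n_1\epsilon}\gamma,\qquad n_1\sqrt\delta\le\frac2{\min\{n,M\}}.\tag{10}$$
Use the loss (4). On a keyed dataset, its initial gap is at most $(K+1)/(\Gamma M)\le\Delta$.

Let $I$ range over the dyadic intervals of $I_*=\{1,\dots,n_1\}$. For each position $(l,j)$, draw independent centered Gaussians $\xi_{I,lj}$. Their standard deviation is $64s$ for $I=I_*$, and $1$ otherwise. Active record $i$ receives the sign of
$$Y_{i,lj}=\sum_{I\ni i}\xi_{I,lj}.$$

For $I\ne I_*$, *instance $I$* uses as probes the values $\xi_{I,lj}$, clipped to $[-s,s]$ and rounded toward zero to multiples of $2^{-s}$. These probes are symmetric and $1$-subgaussian.

Take $\sigma$ from Lemma 5. The joint law of $(\xi,\sigma)$ is the same in all instances, and $\sigma$ is independent of $\xi$ given $Y$. Define
$$X_l(I)=K^{-1/2}\sum_j\sigma_{lj}\,\xi_{I,lj}.$$
In instance $I$, except with negligible probability,
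$$|Z_l-X_l(I)|\le\sqrt K\,2^{-s}\quad\text{for all }l.\tag{11}$$

**Step 2: Accuracy forces a large total score.** If a fraction $\varphi$ of the blocks have $\|\nabla\bar\Phi_l\|>\eta$, then $\|\nabla F\|\ge4\alpha\sqrt\varphi\ge4\alpha\varphi$. So $\mathbb E\varphi\le1/4$. By Lemmas 4 and 5, the expected fraction of nonzero rows of $\sigma$ is at least $0.7$.

Fix a position and drop its indices. Let $W=\max_i|Y_i-\xi_{I_*}|$. The Gaussian maximal inequality gives $\mathbb EW\le2\log_2n_1\le2s$. If $|\xi_{I_*}|>W$, all active records have the sign of $\xi_{I_*}$. By Lemma 5(b),
$$\sigma\xi_{I_*}\ge|\sigma||\xi_{I_*}|-2W\ge16s\big(|\sigma|-\mathbf 1\{|\xi_{I_*}|<16s\}\big)-2W .$$
The indicator has probability at most $0.2$. So the average of $\mathbb E\,\sigma\xi_{I_*}$ over positions is at least $4s$.

The Gaussian variable $\xi_{I_*}/(64s)^2-\sum_{|I|=n_0}\xi_I$ is uncorrelated with every entry of $Y$. It is therefore independent of $\sigma$, and
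$$\mathbb E\sum_l\sum_{|I|=n_0}X_l(I)\ \ge\ \frac{m\sqrt K}{1024\,s}.\tag{12}$$

**Step 3: Privacy bounds the scores of each group.** Fix $I$ with $|I|\le n_0$, and keep the loss of instance $I$. Replace $\xi_I$ by an independent copy in the definition of the dataset only. This changes at most $|I|$ records and makes the probes independent of the signs. Write $\Pr'$ for this experiment, to which Lemma 6 applies.

For a fixed loss, the readings are functions of the output. Since $|I|\epsilon\le\gamma$, group privacy gives, for every event $\mathcal E$ determined by the readings,
$$\Pr[\mathcal E]\le e^{|I|\epsilon}\Pr{}'[\mathcal E]+|I|\sqrt\delta .\tag{13}$$

Put $\Theta=2\sqrt s$, and let $[x]$ denote $x$ clipped to $[-\Theta,\Theta]$. We apply (13) to two events.

First, let $N$ be the number of blocks with $Z_l>\sqrt s$. Apply Lemma 6 with $\psi(x)=\exp((s/8)\mathbf 1\{x>\sqrt s\})$ and $\psi_0=1+e^{-3s/8}$. This gives $\Pr'[N\ge k]\le e^{2-sk/8}$. For $k=\lceil|I|\epsilon\rceil$, (13) yields
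$$\Pr[N\ge k]\le e^{3-s/8}+|I|\sqrt\delta .$$
By (11),
$$\mathbb E\,\#\{l:X_l(I)>\Theta\}\le\lceil|I|\epsilon\rceil-1+m|I|\sqrt\delta+\text{negligible}.\tag{14}$$
The term $\lceil|I|\epsilon\rceil-1$ is at most $|I|\epsilon$, and it is zero for singletons.

Second, apply Lemma 6 with $\psi(x)=\exp(\sqrt{\gamma/m}\,[x])$. Clipping a symmetric variable does not increase its moment generating function, so $\psi_0=e^{\gamma/(2m)}$ is allowed. Thus
$$\Pr{}'\Big[\sum_l[Z_l]>s\sqrt{m\gamma}\Big]\le e^{1+\gamma/2-s\gamma}.$$
By (13) and (11),
$$\mathbb E\sum_l[X_l(I)]\le s\sqrt{m\gamma}+m\Theta|I|\sqrt\delta+\text{negligible}.\tag{15}$$

**Step 4: A large score splits into many detectable scores.** If $I\ne I_*$ has halves $I'$ and $I''$, then $\xi_I-\xi_{I'}-\xi_{I''}$ is uncorrelated with $Y$, and hence independent of $\sigma$. Given $\sigma$, the variable
$$D_l(I)=X_l(I)-X_l(I')-X_l(I'')$$
is therefore centered Gaussian with variance at most $3$.

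Call $I$ *heavy* for block $l$ if $X_l(I)>\Theta$. An interval of size $n_0$ that is not heavy has $X_l(I)\le[X_l(I)]$. Starting from each heavy interval of size $n_0$, repeatedly split heavy intervals into halves, stopping at singletons.

Each split contributes $D_l(I)\le3\Theta+(D_l(I)-3\Theta)_+$. It also contributes at most $2\Theta$ from halves that are not heavy. A heavy singleton contributes at most
$$\Theta\sqrt K+K^{-1/2}\sum_j(|\xi_{I,lj}|-\Theta)_+ .$$
All the positive parts have negligible total expectation. Therefore
$$
\begin{aligned}
\mathbb E\sum_{|I|=n_0}X_l(I)\le{}&\mathbb E\sum_{|I|=n_0}[X_l(I)]+5\Theta\sum_{|I|\le n_0}\Pr[X_l(I)>\Theta]\\
&+\Theta\sqrt K\sum_{|I|=1}\Pr[X_l(I)>\Theta]+\text{negligible}.
\end{aligned}
$$

Sum over $l$, and use (12), (14), (15) and $\sum_I|I|\le sn_1$. This gives
$$\frac{m\sqrt K}{1024\,s}\le\frac{n_1}{n_0}\,s\sqrt{m\gamma}+5\Theta s\,n_1\epsilon+7\Theta s\,m\sqrt K\,n_1\sqrt\delta+1 .$$
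Insert (10). Recall that $\gamma\le m$, and that $n$ and $M\ge K$ exceed large powers of $s$. The terms that do not contain $\epsilon$ then total at most half of the left side. The remaining terms are at most $12s^{3/2}n_1\epsilon\sqrt{m/\gamma}$. Hence
$$n_1\epsilon\ge\sqrt{Km\gamma}\,/\,\mathrm{poly}.$$

Since $K$ is large, this forces $n_1>2$, and so $n\ge Mn_1/2$. Finally,
$$M\ge\frac1{\alpha\,\mathrm{poly}},\qquad K\ge\frac\Delta{\alpha\,\mathrm{poly}},\qquad m\ge\frac d{\mathrm{poly}},\qquad\gamma\ge\frac{d_\delta}{\mathrm{poly}} .$$
Combining these bounds gives $n\ge\sqrt{\Delta\,d\,d_\delta}/(\epsilon\alpha^{3/2}\,\mathrm{poly})$. As $s=O(\mathcal L)$, the theorem follows. ∎
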